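# IS THE EXACT AVERAGE THE BEST AVERAGE OF A MONTE CARLO CFR RUN?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo counterfactual regret minimization can return either the exact reach-weighted average of its strategies or a sampled estimate of it. Exploitability is convex, so one expects the estimate to be worse. We prove that an estimate taken on the opponent's traversal can be better, because the run reacts to the noise in it. On matching pennies with a chance move, the usual stochastic rule has a smaller mean squared error than the exact average of the same unmodified run. For general two-player zero-sum games we restart the solver once, after a short pilot, and count the actions drawn on the opponent's traversal. The error of the exact average is then asymptotically the error of the counts plus an independent Gaussian vector. Under external sampling in a game without chance, and with iteration weights that vanish at both ends, the rates differ as well. After $T$ iterations the counts have expected exploitability $O(T^{-3/4})$, while that of the exact average is of order $T^{-1/2}$.

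## 1 INTRODUCTION

Counterfactual regret minimization, or CFR, approaches an equilibrium through the average of its strategies, each weighted by the player's own reach (Zinkevich et al., 2007). Monte Carlo CFR, or MCCFR, visits a sampled part of the tree in each iteration (Lanctot et al., 2009), and implementations usually estimate the average from the same samples. Anonymous (2027) show that estimates accumulated on the player's own traversal can be several times as exploitable as the exact average. They give a parent-read rule that keeps the exact average at sampled cost, and they recommend it.

Some of their measurements point the other way. On Goofspiel under external sampling, the estimate accumulated on the opponent's traversal is 7.9% less exploitable than the exact average, and it is better on all thirty seeds. Under outcome sampling the margin is 1.9% after $10^5$ iterations and 3.2% after $10^7$. Independent noise of mean zero cannot lower the mean of a convex function. We therefore ask whether the exact average is the right thing to return, and how much is lost by returning it.

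The reason for doubt is simplest in a matrix game. The row player never sees the column player's mixed strategy. It sees the columns that were drawn. If luck draws one column too often, the row player exploits that column, and the column player responds by giving it less probability. This feedback repairs the frequencies of the draws. It does so by moving the mixed strategies away from equilibrium, by as much as is needed to offset the luck. The exact average records the offset and leaves out the luck.

Our contributions are as follows. (1) For MCCFR started from zero regrets on matching pennies with a chance move, we prove that the stochastic rules measured by Anonymous (2027) on the opponent's traversal beat the exact average in mean square (Theorem 1). (2) For MCCFR with one restart in an arbitrary game, we find the joint limit law of the exact average and of the rule that counts the draws. The counts are strictly less exploitable in expectation, except in a trivial case where both return an equilibrium (Theorem 2). (3) When only the opponent's actions are sampled, we prove the rate $T^{-3/4}$ for the counts (Theorem 3). The known rate for MCCFR is $T^{-1/2}$ (Lanctot et al., 2009; Farina et al., 2020), and the exact average of the same run does not improve on it.

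## 2 BACKGROUND

**Extensive-form games.** The game is finite, two-player and zero-sum, with perfect recall and positive chance probabilities. A behavioral profile $\sigma$ has the sequence form $z=(x,y)$, where $z(I,a)=\pi(I)\sigma(I,a)$ and $\pi(I)$ is the own reach of the information set $I$. We write $z(I)$ for the block of $z$ at $I$, and $\mathcal Z$ for the polytope of all profiles. Player 1 receives $x^\top Ay$. With the skew-symmetric map $Mz=(Ay,-A^\top x)$, the exploitability is

$$\operatorname{expl}(z)=\tfrac12\max_{z'\in\mathcal Z}\langle z',Mz\rangle .$$

Let $V$ be the span of the differences of profiles, $P$ the orthogonal projection on $V$, and $S=PMP$, viewed as a map on $V$. Norms are Euclidean.

**Sampling.** In iteration $t$ player 1 traverses the tree and updates, and then player 2 does. The strategies in force on the opponent's traversals are therefore $\tilde z_t=(x_{t+1},y_t)$. The two traversals give a bounded estimate $g_t$ of $M\tilde z_t$, each half unbiased given everything before its traversal. We consider three samplers.

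- *Outcome sampling* follows one history. The traversing player mixes in uniform play with probability $\varepsilon\in(0,1]$, and the opponent does not explore. The payoff is divided by the probability of the traversing player's sampled actions.
- *External sampling* expands the traversing player's actions and samples chance. As in Lanctot et al. (2009), it draws one action at each set of the opponent that it reaches, and uses that action throughout the set.
- *External sampling with exact chance* also expands chance and weights payoffs by their chance probabilities. In a game without chance it is ordinary external sampling.

Each payoff is added to $g_t$ at the traversing player's last sequence.

**Regrets.** The sampled counterfactual values and regrets are

$$v_t(I,a)=g_t(I,a)+\sum_{J\text{ with parent }(I,a)}\langle\sigma_t(J),v_t(J)\rangle,\qquad r_t(I,a)=v_t(I,a)-\langle\sigma_t(I),v_t(I)\rangle .$$

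The solver sets $R_{t+1}=R_t+r_t$ and plays in proportion to the positive part $R_t^+(I)$, or uniformly if that is zero. We use the standard identity

$$\langle r_t,z\rangle=\langle g_t,z-z_t\rangle\qquad\text{for all }z\in\mathcal Z. \tag{1}$$

Indeed, on the left the values of all sets with a parent cancel. This leaves $\langle g_t,z\rangle$ plus a number independent of $z$, and the left side vanishes at $z=z_t$.

## 3 AVERAGING THE DRAWS

**The rules.** Iteration $t\le T$ has weight $\alpha_t=\alpha(t/T)$, where $\alpha\ge0$ is twice continuously differentiable on $[0,1]$ and has integral one. The total weight is $W=T+O(1)$. Equal, linear and quadratic weights are included. We call the weights *tapered* if $\alpha(0)=\alpha(1)=0$, as for $\alpha(u)=6u(1-u)$. Table 1 lists the rules. Every comparison below is between rules that read the same run with the same weights.

Table 1: What each rule adds to the running sum at $I$. Each sum is normalized at the end, and a zero sum gives the uniform strategy.

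| Rule | Output | When it adds | What it adds |
|---|---|---|---|
| Exact | $\bar z$ | in every iteration | $\alpha_t z_t(I)$ |
| Stochastic, outcome sampling | $z^{\rm s}$ | when the opponent's traversal reaches $h\in I$ | $\alpha_t\tilde z_t(I)$ divided by the probability of sampling $h$ |
| Stochastic, external sampling | $z^{\rm s}$ | when the opponent's traversal reaches $I$ | $\alpha_t\tilde\sigma_t(I)$ |
| Count | $\hat z$ | when the opponent's traversal reaches $I$ | $\alpha_t$ at the action drawn |

The two stochastic rules are the per-history rule and the weight-one rule studied by Anonymous (2027). The count rule needs one addition per draw, and no reach or importance weight.

### 3.1 THE NOISE OF THE COUNT RULE IS PART OF THE NOISE IN THE REGRETS

Fix a completely mixed profile and make one traversal for each player from it. Let $n(I,a)$ indicate that the opponent's traversal draws $a$ at $I$. Put

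$$n(I)=\sum_an(I,a),\qquad m(I)=\mathbb E\,n(I),\qquad \zeta(I,a)=n(I,a)-n(I)\sigma(I,a).$$

Let $L$ be the derivative of the map $\sigma\mapsto z$. It is an isomorphism onto $V$ from the space of directions that sum to zero at every set. To first order, each iteration adds the noise $\nu=L(\zeta/m)$ to the count average, where the division is set by set.

**Proposition 1 (the draws explain part of the payoff noise).** *The covariance $\Gamma$ of $\nu$ is positive definite on $V$, and $Pg-S\nu$ is uncorrelated with $\nu$.*

The noise in the sampled payoffs thus splits into $S\nu$ and an uncorrelated remainder. The next section shows that the exact average pays for both parts and the count average only for the remainder.

## 4 WHAT THE EXACT AVERAGE LOSES

### 4.1 FROM ZERO REGRETS THE EXACT AVERAGE LOSES ON MATCHING PENNIES

Let chance end the game at payoff zero with probability $1-c$, where $0<c<1$. Otherwise the players choose signs in turn without seeing each other's choice, and player 1 receives the product. If their mean signs are $p$ and $q$, the two best-response values are $c|p|$ and $c|q|$. Exploitability is the mean of these values, and we write $e(z)^2$ for the sum of their squares.

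**Theorem 1 (sampled averages beat the exact average of an unmodified run).** *Run MCCFR on this game from zero regrets.*

*(a) Use outcome sampling or external sampling, and let $\bar z_n$ and $z^{\rm s}_n$ be the outputs after $n$ iterations with equal weights. There is $\gamma>0$ such that for all large $T$*

$$\sum_{n\le T}n^2\,\mathbb E\,e(z^{\rm s}_n)^2\le(1-\gamma)\sum_{n\le T}n^2\,\mathbb E\,e(\bar z_n)^2 .$$

*(b) Under external sampling with tapered weights, $\mathbb E\operatorname{expl}(\hat z)=O(T^{-3/4})$ and $\mathbb E\operatorname{expl}(\bar z)=\Theta(T^{-1/2})$.*

Part (a) concerns the solver, the rules and the weights of Anonymous (2027). The stochastic rule gains because it records which iterations the opponent saw. The count rule also records which actions the opponent saw. Its remaining error is an oscillation of the regrets, which tapered weights average away.

### 4.2 AFTER ONE RESTART THE EXACT AVERAGE LOSES IN EVERY NONTRIVIAL GAME

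An equilibrium $z^*$ is *strictly complementary* if every pure best response to it uses only sequences to which $z^*$ gives positive weight. Every game has one, by the theorem of Goldman & Tucker (1956) applied to the normal form.

**The restart.** Fix $b\in(1/2,1)$ and put $\kappa=T^b$ and $\delta=\sqrt T/\kappa$. Take a warm start $z^0$. Delete every action with $z^0(I,a)<\delta$, other than the most probable one at its set, and renormalize to obtain $\sigma_1$. Run $T$ iterations of MCCFR on the pruned game from the regrets $R_1=\kappa\sigma_1$. At sets that have left the tree, every rule returns $\sigma_1$. Exploitability is measured in the original game.

A sequence of warm starts, one for each $T$, is *admissible* if it converges to a strictly complementary equilibrium $z^*$ and $\operatorname{expl}(z^0)=o(\delta)$. A vanishing share of the samples buys one.

**Proposition 2 (a short pilot suffices).** *In every game, $O(T^b)$ traversals give warm starts that are admissible on events of probability at least $1-1/T$, with deterministic bounds in both conditions. If the equilibrium is unique in sequence form, the exact average of MCCFR with simultaneous updates serves as $z^0$.*

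In other games the pilot is a sampled gradient method with a logarithmic barrier. The bounds on expected exploitability below hold for every admissible sequence. They therefore also hold for the two-stage solver, whose pilot failures contribute $O(1/T)$.

From now on $\mathcal Z$, $S$ and $\Gamma$ refer to the pruned game, with $\Gamma$ taken at $z^*$. In that game

$$\operatorname{expl}(z)=\varphi(PMz),\qquad \varphi(u)=\tfrac12\max_{z'\in\mathcal Z}\langle z'-z^*,u\rangle . \tag{2}$$

The case $S=0$ is trivial. All profiles of the pruned game then have the same payoff, and every rule returns an exact equilibrium with probability tending to one.

**Theorem 2 (the exact average is the count average plus independent noise).** *Let $3/4<b<1$. Use any of the three samplers, any weights $\alpha$ and admissible warm starts. Every sequence of horizons tending to infinity has a subsequence along which*

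$$\sqrt T\,\big(\operatorname{expl}(\hat z),\operatorname{expl}(\bar z)\big)\longrightarrow\big(\varphi(G),\varphi(G+H)\big)$$

*in distribution, with convergence of the means. Here $G$ and $H$ are independent centered Gaussian vectors, and $H$ has covariance $(\int_0^1\alpha^2)\,S\Gamma S^\top$. The stochastic rule has the same limit as the exact average. Unless $S=0$,*

$$\limsup_{T\to\infty}\frac{\mathbb E\operatorname{expl}(\hat z)}{\mathbb E\operatorname{expl}(\bar z)}<1 .$$

Jensen's inequality thus works against the exact average. The stochastic rule gains nothing here because the restart keeps the strategies nearly constant, so it no longer matters which iterations were seen.

**Corollary 1 (the size of the loss).** *Let the game be a nonconstant square matrix game and let $z^*$ be uniform, as in rock-paper-scissors. Under external sampling with equal weights, the ratio in Theorem 2 tends to $1/\sqrt2$.*

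### 4.3 WITHOUT SAMPLED CHANCE THE COUNT RULE HAS A FASTER RATE

**Theorem 3 (a faster rate from the same run).** *Let $b=3/4$. Use external sampling with exact chance, tapered weights and admissible warm starts. Then*

$$\mathbb E\operatorname{expl}(\hat z)=O(T^{-3/4}).$$

*Unless $S=0$, the quantity $\sqrt T\,\mathbb E\operatorname{expl}(\bar z)$ converges to a positive number.*

In a nontrivial game without chance, expected exploitability $\eta$ therefore takes $O(\eta^{-4/3})$ iterations of this solver if it returns the counts. It takes order $\eta^{-2}$ iterations if it returns the exact average.

## 5 RELATED WORK

**Averages of sampled play.** Counting draws is an old rule. The guarantees of Grigoriadis & Khachiyan (1995) and Hart & Mas-Colell (2000) concern empirical frequencies. Pure CFR keeps integer counts to save memory (Gibson, 2014; see also Waugh & Bagnell, 2014). The rates known for these methods are of order $T^{-1/2}$. We know of no earlier proof that counts beat the exact average of the same MCCFR run. The measurements that suggest it are due to Anonymous (2027), whose theory bounds only how much worse a stochastic rule can be.

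**Variance reduction.** Baselines change the sampled values (Schmid et al., 2019), and under public sampling they can remove the variance by storing a value for every history (Davis et al., 2020). Li et al. (2026) change the chance sampler. We keep the ordinary values and independent draws. For stochastic bilinear games, Li et al. (2022) obtain the statistically optimal rate $T^{-1/2}$ by averaging and restarting. Theorem 3 passes that rate because its noise comes from actions that the solver observes.

**Ideas used in the proofs.** Proposition 1 is the projection identity behind the fact that estimated sampling probabilities can beat the true ones in importance weighting (Henmi & Eguchi, 2004; Hanna et al., 2019). The linearization follows Polyak & Juditsky (1992), although our dynamics rotate and do not contract. Tapered weights are known to speed up averages along quasiperiodic orbits (Das & Yorke, 2018). We also draw on the view of CFR as regularized leader-following (Liu et al., 2022), on warm starts (Brown & Sandholm, 2016), on the stability that large regrets provide (Farina et al., 2023), and on the growth of the regret norm (Anagnostides et al., 2025).

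## 6 CONCLUSION

Keeping the exact average discards information about the samples that drove the run. Using that information lowers the error by a constant factor (Theorems 1(a) and 2) and can improve the rate (Theorems 1(b) and 3). Our results are asymptotic for a fixed game, and we report no experiments. For runs without a restart we prove the comparison only on matching pennies. Whether it holds for such runs in every game, including the Goofspiel runs that prompted the question, remains open.

## A PROOFS

Positive constants $C$ and $c_0$ may change from line to line and do not depend on $T$. We write $X=O_1(a)$ for $\mathbb E\|X\|=O(a)$, and likewise $o_1$. An event is *negligible* if its probability decays faster than every power of $T$. The quantities whose moments we estimate are polynomially bounded, so negligible events can be ignored.

Put $\beta_t=\alpha_t-\alpha_{t-1}$. For any sequence $u_t$ with partial sums $F_n=\sum_{t\le n}u_t$, two summations by parts give

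$$\sum_{t\le T}\alpha_t(u_{t+1}-u_t)=\alpha(1)u_{T+1}-\alpha(0)u_1-\beta_TF_T+\sum_{t<T}(\beta_{t+1}-\beta_t)F_t . \tag{3}$$

The absolute values of the coefficients of the $F_t$ sum to $O(1/T)$.

### A.1 PROOF OF PROPOSITION 1

Let $\Lambda$ be block diagonal with blocks $(\operatorname{diag}\sigma(I)-\sigma(I)\sigma(I)^\top)/m(I)$. The vector $\zeta$ is a sum of martingale differences over the successive draws, each supported on one set. Hence $\zeta/m$ has mean zero and covariance $\Lambda$, and $\Gamma=L\Lambda L^\top$ is positive definite on $V$.

Consider player 1's traversal. The probability of each outcome is $\prod\sigma(I,a)^{n(I,a)}$, taken over player 2's sets, times a factor that does not depend on player 2's strategy. Given the outcome, player 1's estimate $g^1$ does not depend on that strategy either. Differentiate $\mathbb Eg^1=Ay$ in a direction $d$ that sums to zero at each of player 2's sets:

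$$ALd=\mathbb E\Big[g^1\sum_{I,a}\frac{n(I,a)d(I,a)}{\sigma(I,a)}\Big]=\mathbb E\Big[g^1\sum_{I,a}\frac{\zeta(I,a)d(I,a)}{\sigma(I,a)}\Big].$$

For $d=\Lambda u$ the last sum is $\langle\zeta/m,u\rangle$. So the covariance of $g^1$ with player 2's half of $\nu$ is $A$ times player 2's block of $\Gamma$. The same holds for the other traversal with $-A^\top$, and the two traversals are independent. Therefore $\operatorname{Cov}(Pg,\nu)=S\Gamma=\operatorname{Cov}(S\nu,\nu)$. □

### A.2 PROOF OF THEOREM 1

Write a player's regrets as $(R(+),R(-))=(s+D,s-D)$ and put $\rho=\|R^+\|$. Subscripts 1 and 2 name the player, $\Delta$ is the change in one iteration, and a prime marks the new value. If the player's mean sign is $p$, its regret increment is $r=d\,(1-p,\,-1-p)$, where $d$ is half the difference of its two sampled values. Thus $\Delta D=d$ and $\Delta s=-pd$.

We have $d=0$ when chance ends the game, and $1/2\le|d|\le C$ otherwise. The conditional means of $d_{1,t}$ and $d_{2,t}$ are $cq_t$ and $-cp_{t+1}$.

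**Lemma 1 (slow movement).** *The norm $\rho$ is nondecreasing and is $O(\sqrt T)$ through iteration $T$. A nonzero update has $|\Delta p|\le C/\rho'$, and $\sum_{t\le T}|\Delta p_t|\le C\sqrt T$. The same holds for $q$.*

*Proof.* Since $\langle R^+,r\rangle=0$,

$$\rho'^2-\rho^2=\sum_a\big[R'^+(a)^2-R^+(a)^2-2R^+(a)r(a)\big]. \tag{4}$$

Each term lies in $[0,r(a)^2]$, which proves the first claim. If $R(a)\ge0$, the term is at least $|r(a)|\,|\Delta R^+(a)|$. The first nonzero update makes $\rho\ge1/2$. After it, normalization gives $|\Delta p|\le C\|\Delta R^+\|/\rho'$, which proves the second claim.

Consider a later nonzero update that starts with both regrets nonnegative, say with $p\ge0$. Then $|r(-)|\ge\max(1/2,|r(+)|)$. The number $|\Delta R^+(-)|$ equals either $|r(-)|$ or $R(-)$, and $R(-)\ge(1-p)/4$. In both cases it is at least $c_0|r(+)|$. Hence $\|\Delta R^+\|\le C(\rho'^2-\rho^2)$, and so $|\Delta p|\le C\Delta\rho$.

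Every other update starts at $|p|=1$ and leaves the positive regret unchanged. If it reverses the sign of $p$, then $\rho'\ge\sqrt2\rho$ and again $|\Delta p|\le C\Delta\rho$. Otherwise $|\Delta p|$ is a decrease of $|p|$. The total decrease is at most one plus the total increase, and only updates of the first kind increase $|p|$. Summing $\Delta\rho$ finishes the proof. □

The sum $\ell=s_1+s_2$ satisfies

$$\Delta\ell=cq_t\Delta p_t-p_t(d_{1,t}-cq_t)-q_t(d_{2,t}+cp_{t+1}). \tag{5}$$

The last two terms are bounded martingale differences. By Lemma 1 and Azuma's inequality, $Y=\sqrt T+\max_{t\le T+1}|\ell_t|$ is $O(\sqrt T)$ in every $L^k$. Since $s_i\le\rho_i$ and $|D_i|\le\rho_i+|s_i|$, all of $|s_i|$, $|D_i|$ and $\rho_i$ are at most $CY$.

**Lemma 2 (the regret difference averages out).** *For both players and all $n\le T$, the sum $\sum_{t\le n}D_{i,t}$ has $L^2$ norm $O(T^{5/4})$.*

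*Proof.* If both regrets are nonnegative, then $\rho^2=2(s^2+D^2)$ and $D=ps$. Otherwise $\rho=s+|D|$ and $p=\operatorname{sign}D$. In both cases $D=p\max(s,\rho-s)$ and $s=f(D,\rho)$, where

$$f(u,\rho)=\begin{cases}\sqrt{\rho^2/2-u^2},&|u|\le\rho/2,\\ \rho-|u|,&|u|\ge\rho/2.\end{cases}$$

The function $f$ is Lipschitz in both arguments. Define

$$k(u)=\frac{\rho_1}2+\Big|\ell-\frac{\rho_1}2-f(u,\rho_2)\Big|,\qquad\psi=\int_0^{D_2}k(u)\,du .$$

Then $D_1=p\,k(D_2)$ and $|\psi|\le CY^2$. We compute $\Delta\psi$ by changing its arguments in turn.

Changing $\ell$ adds $\chi\Delta\ell$ and a remainder. Here $\chi$ is the integral from $0$ to $D_2$ of the sign of $\ell-\rho_1/2-f(u,\rho_2)$, so it is known before the iteration and $|\chi|\le|D_2|$. The remainder is at most $2|\Delta\ell|$ times the length of the set

$$\{u:\ |\ell-\rho_1/2-f(u,\rho_2)|\le|\Delta\ell|\}.$$

The function $f$ decreases in $|u|$ at a rate of at least $\min(1,|u|/\rho_2)$. This rate is at least $c_0T^{-1/4}$ when $|u|\ge T^{1/4}$. Since $\Delta\ell$ is bounded, the set has length $O(T^{1/4})$.

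Changing $D_2$ adds $k(D_2)d_{2,t}+O(1)$, and

$$k(D_2)d_{2,t}=-cD_1-ck(D_2)\Delta p_t+k(D_2)(d_{2,t}+cp_{t+1}).$$

Changing $\rho_1$ and $\rho_2$ adds at most $CY(\Delta\rho_1+\Delta\rho_2)$ in absolute value.

Now sum over $t\le n$ and use (5) and Lemma 1. We find that $c\sum_{t\le n}D_{1,t}$ is $O(Y^2+T^{5/4})$ plus a martingale with increments at most $CY$. That martingale has $L^2$ norm $O(T)$. Exchanging the players in the definition of $\psi$ gives the bound for $D_2$. □

**Lemma 3 (the strategies keep moving).** *For large $T$, $\mathbb E\sum_{t\le T}(p_t^2+q_t^2)\ge c_0T$.*

*Proof.* Suppose the expectation is $o(T)$ along a subsequence. At a nonzero update with $|p|\le1/2$, a nonnegative regret rises by at least $1/4$. By (4), $\rho^2$ then rises by at least $1/16$. Nonzero updates occur independently with probability $c$. So with probability tending to one, both $\rho_i^2$ rise by at least $cT/100$ on each of $[1,T/4]$ and $[T/2,3T/4]$.

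Choose deterministic times $t'\in[T/4,T/2]$ and $t''\in[3T/4,T]$ at which $\mathbb E(p^2+q^2)\to0$. When $|p|<1$ we have $s=\rho/\sqrt{2(1+p^2)}$. Together with $\rho_i\le C\sqrt T$, this gives $\ell_{t''}-\ell_{t'}\ge c_0\sqrt T$ with probability tending to one.

On the other hand, sum (5) from $t'$ to $t''$. The martingale part has variance $o(T)$. On the event above $|\Delta p_t|\le C/\sqrt T$, so the other part is at most $CT^{-1/2}\sum|q_t|$. Both parts are $o(\sqrt T)$ in probability, a contradiction. □

*Proof of Theorem 1.* (a) Let $\omega_t$ be the weight with which the stochastic rule adds player 2's strategy, scaled to have conditional mean $c$. Under external sampling it is the indicator that chance continues the game. Under outcome sampling it is $|d_{1,t}|$. In both cases $\omega_t$ is bounded and $\mathbb E[d_{1,t}\mid\text{past},\omega_t]=\omega_tq_t$. It is zero with probability $1-c$, so its conditional variance is at least $c(1-c)$. The martingales

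$$K_n=\sum_{t\le n}(d_{1,t}-\omega_tq_t),\qquad N_n=\sum_{t\le n}(\omega_t-c)q_t$$

are uncorrelated, and the mean signs of the two outputs satisfy

$$cn\,\bar q_n=D_{1,n+1}-K_n-N_n,\qquad q^{\rm s}_n\sum_{t\le n}\omega_t=D_{1,n+1}-K_n .$$

Each of $D_{1,n+1}$, $K_n$, $N_n$ and $\sum_{t\le n}\omega_t-cn$ is $O(\sqrt n)$ in $L^4$. Also $\sum_{t\le n}\omega_t\ge cn/2$ except with exponentially small probability. Therefore

$$\mathbb E(cn\bar q_n)^2-\mathbb E(cnq^{\rm s}_n)^2=\mathbb EN_n^2-2\,\mathbb E[D_{1,n+1}N_n]+O(\sqrt n).$$

By the martingale property and Lemma 2,

$$\sum_{n\le T}\mathbb E[D_{1,n+1}N_n]=\mathbb E\Big[N_T\sum_{n\le T}D_{1,n+1}\Big]=O(T^{7/4}).$$

Moreover $\mathbb EN_n^2\ge c(1-c)\,\mathbb E\sum_{t\le n}q_t^2$.

The same argument applies to player 1, with $-d_{2,t}$ and $p_{t+1}$. There the weight is the chance indicator under both samplers, and the shift of the index changes $n\bar p_n$ by at most one. Add the two players and apply Lemma 3. The sum for the exact average exceeds the sum for the stochastic rule by at least $c_0T^2$, and it is itself at most $CT^2$.

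(b) The count average of player 2 has mean sign $\sum\alpha_td_{1,t}/\sum\alpha_t|d_{1,t}|$. By (3) and Lemma 2 the numerator is $O_1(T^{1/4})$. The denominator is at least $cT/2$ outside a negligible event. For the exact average,

$$cW\bar q=\sum\alpha_td_{1,t}-\sum\alpha_t(d_{1,t}-cq_t).$$

The last martingale has variance at least $c(1-c)\sum\alpha_t^2$ and fourth moment $O(T^2)$. By Hölder's inequality its mean absolute value is $\Theta(\sqrt T)$. Player 1 is treated in the same way. □

### A.3 PROOFS OF THEOREMS 2 AND 3

**Lemma 4 (pruning).** *For large $T$ the pruned game keeps exactly the actions in the support of $z^*$, and $\|z_1-z^0\|=o(\delta)$. In a fixed neighborhood of $z^*$, profiles within that support have the same exploitability in both games.*

*Proof.* Let $v^*$ be the value of the game. Strict complementarity gives

$$v^*-x^\top Ay^*\ge c_0\sum_{j:\,x^*_j=0}x_j \tag{6}$$

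for each of the finitely many pure strategies $x$, and hence for every $x$. The left side is at most $2\operatorname{expl}(x,y)$ for every $y$. The same holds for player 2. So the entries of $z^0$ outside the support are $o(\delta)$, while the others have positive limits. This proves the first sentence. Pure strategies that leave the support remain strictly suboptimal near $z^*$, which proves the second. □

We now work in the pruned game, where $z^*$ is a completely mixed equilibrium. It is a best response to every equilibrium $z^\dagger$, so $PMz^\dagger=0$. Thus $PMz=S(z-z^\dagger)$ and $\langle z^*,Mz\rangle=0$ for all $z\in\mathcal Z$, which gives (2). The function $\varphi$ is convex, positively homogeneous, and positive on $V\setminus\{0\}$.

Let $z^\dagger$ be the equilibrium nearest to $z_1$. Put $w_t=z_t-z^\dagger$ and $\tilde w_t=\tilde z_t-z^\dagger$. The distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities (Hoffman, 1952). Hence $\|w_1\|=o(\delta)$ and $z^\dagger\to z^*$. The vectors

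$$\xi_t=Pg_t-S\tilde w_t$$

are bounded martingale differences. Write $\rho_t(I)=\|R_t(I)\|$ and $w_{\max}=\max_{t\le T+1}\|w_t\|$.

**Lemma 5 (the run stays near an equilibrium).** *Fix a small $r_0>0$. Outside a negligible event, $w_{\max}\le r_0$, all regrets stay positive, and $0\le\rho_t(I)-\rho_1(I)\le CT/\kappa$. Moreover $\mathbb Ew_{\max}^2=O(\delta^2)$.*

*Proof.* Stop the run at the first $t$ with $\|w_t\|>r_0$. Until then all action probabilities are bounded below. While the regrets are positive, $\langle R_t(I),r_t(I)\rangle=0$, so

$$\rho_{t+1}(I)^2=\rho_t(I)^2+\|r_t(I)\|^2.$$

By induction every regret is at least $c_0\kappa$, and a bounded increment leaves it positive. This also gives the bound on $\rho_t(I)$ and $\|z_{t+1}-z_t\|\le C/\kappa$. Define

$$E_t=\sum_I\big(\|z^\dagger(I)\|\,\rho_t(I)-\langle z^\dagger(I),R_t(I)\rangle\big).$$

Each term is $\frac12\|z^\dagger(I)\|\rho_t(I)$ times the squared distance between the unit vectors along $\sigma_t(I)$ and $\sigma^\dagger(I)$. Hence $E_t$ is within constant factors of $\kappa\|w_t\|^2$. By (1),

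$$E_t=E_1+O(T/\kappa)+\sum_{s<t}\langle S\tilde w_s+\xi_s,w_s\rangle .$$

Skew-symmetry gives $\langle S\tilde w_s,w_s\rangle=\langle S(\tilde w_s-w_s),w_s\rangle=O(1/\kappa)$. Also $E_1=o(T/\kappa)$. Up to the stopping time, therefore,

$$c_0\kappa\|w_t\|^2\le CT/\kappa+\Big|\sum_{s<t}\langle\xi_s,w_s\rangle\Big| .$$

By Azuma's maximal inequality the run is stopped with probability at most $2\exp(-c_0\kappa^2/T)$, which is negligible. Let $\mu$ be the expected maximum of $\|w_t\|^2$ over the stopped run. Doob's inequality gives $\kappa\mu\le C(T/\kappa+\sqrt{T\mu})$, so $\mu=O(T/\kappa^2)$. □

Next we express the regrets through the strategies. Let $\Psi(z)=\sum_I\|\sigma_1(I)\|\,\|z(I)\|$, and let $Q$ be its Hessian at $z^\dagger$, restricted to $V$. A null vector of $Q$ is proportional to $z^\dagger(I)$ at every $I$. The flow constraints then force it to vanish from the root down. So $Q$ is positive definite, and so is its limit as $T\to\infty$.

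Put $\theta_t=P(R_t-\kappa\nabla\Psi(z^\dagger))$. By (1), $Pr_t=Pg_t$. By Lemma 5,

$$R_t(I)=\rho_t(I)\frac{z_t(I)}{\|z_t(I)\|}=\kappa\nabla\Psi(z_t)(I)+O(T/\kappa).$$

Taylor's formula now gives

$$\theta_{t+1}-\theta_t=S\tilde w_t+\xi_t,\qquad\theta_t=\kappa Qw_t+O_1(T/\kappa), \tag{7}$$

uniformly in $t$. In particular $\theta_t=O_1(\sqrt T)$ and $\theta_1=o(\sqrt T)$.

Let $\Pi=S(S^\top Q^{-1}S)^+S^\top Q^{-1}$, where the superscript $+$ here denotes the pseudoinverse. This is the projection on the range of $S$ that is orthogonal for the inner product $\langle\cdot,Q^{-1}\cdot\rangle$. It is bounded uniformly in $T$, and $\|\Pi Qw\|\le C\|Sw\|$.

**Lemma 6 (weighted sums of sampled payoffs).** *The sum $\Theta=\sum_t\alpha_tPg_t$ satisfies*

$$\Pi\Theta=\alpha(1)\Pi\theta_{T+1}-\alpha(0)\Pi\theta_1+O_1\big(\kappa/\sqrt T+T/\kappa\big), \tag{8}$$

$$W\,PM\bar z=\Pi\Theta-\sum_t\alpha_t\Pi\xi_t+O(1). \tag{9}$$

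*Proof.* The differences $\tilde w_t-w_t$ telescope. The first equation of (7) therefore gives

$$S\sum_{t\le n}w_t=\theta_{n+1}-\theta_1-\sum_{t\le n}\xi_t+O(1)=O_1(\sqrt T).$$

The second equation of (7) and the bound on $\Pi Q$ then give $\sum_{t\le n}\Pi\theta_t=O_1(\kappa\sqrt T+T^2/\kappa)$. Apply (3) with $u_t=\Pi\theta_t$ to obtain (8).

Summation by parts gives $\sum\alpha_t(\tilde w_t-w_t)=O(1)$. Hence $W\,PM\bar z=\sum\alpha_tSw_t=\Theta-\sum\alpha_t\xi_t+O(1)$. The left side lies in the range of $S$, so applying $\Pi$ gives (9). □

Let $\zeta_t$ be the vector of Section 3.1 for the draws of iteration $t$, centered at $\tilde\sigma_t$. Put $\nu_t=L(\zeta_t/m)$, with $L$ and $m$ taken at $z^\dagger$.

**Lemma 7 (the sampled averages to first order).** *We have $\hat z=\bar z+W^{-1}\sum_t\alpha_t\nu_t+O_1(\delta^2)$ and $z^{\rm s}=\bar z+O_1(\delta^2)$. Outside a negligible event all three outputs lie in the neighborhood of Lemma 4.*

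*Proof.* Fix $I$ and put $u_t=\tilde\sigma_t(I)-\sigma^\dagger(I)$, $m=m(I)$ and $N=\sum\alpha_tn_t(I)$. Then

$$\hat\sigma(I)-\sigma^\dagger(I)=\frac1N\Big(\sum\alpha_t\zeta_t(I)+\sum\alpha_tn_t(I)u_t\Big). \tag{10}$$

The conditional mean of $n_t(I)$ is $m+O(w_{\max})$. So $N\ge mW/4$ outside a negligible event, and $N/(mW)-1$ has $L^2$ norm $O(\delta)$. The sum $\sum\alpha_t(n_t(I)-m)u_t$ is $O(Tw_{\max}^2)$ plus a martingale of $L^2$ norm $O(\sqrt T\delta)$. It is therefore $O_1(T\delta^2)$.

Both sums in (10) have $L^2$ norm $O(T\delta)$. Hence (10) has $L^2$ norm $O(\delta)$, and by the Cauchy–Schwarz inequality it equals

$$W^{-1}\sum\alpha_t\big(\zeta_t(I)/m+u_t\big)+O_1(\delta^2).$$

The map $\sigma\mapsto z$ is polynomial. Expanding it at $\sigma^\dagger$, both for $\hat\sigma$ and for each $\tilde\sigma_t$, gives the first formula.

For the stochastic rule, drop $\zeta_t$ and replace $n_t(I)$ by the weight given to $\tilde\sigma_t(I)$. Under outcome sampling that weight is bounded up to the stopping time of Lemma 5, and its conditional mean is the number of histories in $I$. The same computation applies.

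Finally, by (10), Azuma's inequality and convexity, each output is within $Cr_0$ of $z^*$ outside a negligible event. We may choose $r_0$ as small as needed. □

We may thus compute all exploitabilities by (2).

*Proof of Theorem 2.* The map $J=SQ^{-1}$ is skew-adjoint for $\langle\cdot,Q^{-1}\cdot\rangle$. So $U=\exp(J/\kappa)$ is an isometry for that inner product and commutes with $\Pi$. By (7), $\theta_{t+1}=U\theta_t+\xi_t+O_1(\delta^2)$. Since $b>3/4$, we have $T\delta^2=o(\sqrt T)$, and therefore

$$\theta_{T+1}=\sum_tU^{T-t}\xi_t+o_1(\sqrt T).$$

Define three sums of martingale differences:

$$X_1=\frac{\alpha(1)}{\sqrt T}\sum_t\Pi U^{T-t}\xi_t,\quad X_2=-\frac1{\sqrt T}\sum_t\alpha_t\Pi(\xi_t-S\nu_t),\quad X_3=-\frac1{\sqrt T}\sum_t\alpha_tS\nu_t .$$

Lemmas 6 and 7 give

$$\sqrt T\,PM\hat z=X_1+X_2+o_1(1),\qquad\sqrt T\,PM\bar z=X_1+X_2+X_3+o_1(1).$$

The second formula also holds for $z^{\rm s}$.

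By Lemma 5, the conditional covariance of $(\xi_t,\nu_t)$ converges in probability, uniformly in $t$, to its value at $z^*$. By Proposition 1, the summed conditional covariance of $X_2$ with $X_3$ tends to zero. On the range of $S$ the map $J$ has a uniformly bounded inverse, so the partial sums of $\Pi U^k$ are $O(\kappa)$. Summation by parts gives $T^{-1}\sum\alpha_t\Pi U^{T-t}=O(\kappa/T)$. Hence the summed conditional covariance of $X_1$ with $X_3$ also tends to zero. That of $X_1+X_2$ with itself differs from a bounded deterministic matrix by $o(1)$ in probability. Pass to a subsequence on which this matrix converges.

A martingale array with increments $O(T^{-1/2})$, whose summed conditional covariances converge in probability to a constant matrix, converges to the centered Gaussian with that covariance (Hall & Heyde, 1980, Corollary 3.1). So $(X_1+X_2,X_3)$ converges to a pair $(G,H)$ as stated. The $X_j$ are bounded in $L^2$ and $\varphi$ is Lipschitz, so the means converge too.

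If $S\ne0$, then $H$ is unbounded because $\Gamma$ is positive definite. For every $u$, convexity gives $\varphi(u+H)+\varphi(u-H)\ge2\varphi(u)$, and the inequality is strict when $\|H\|$ is large. By symmetry and independence, $\mathbb E\varphi(G+H)>\mathbb E\varphi(G)$. Apply this within a sequence of horizons that attains the limit superior of the ratio. □

*Proof of Corollary 1.* Let each player have $k$ actions. Then $\xi_t=S\nu_t$, so $X_2=0$. On $V$, the map $Q$ tends to the identity and $\Gamma$ is $1/k$ times the identity. Since $UQU^\top=Q$ and $U$ commutes with $J$, the map $\Sigma\mapsto U\Sigma U^\top$ fixes $JQJ^\top=SQ^{-1}S^\top$. This matrix tends to $SS^\top$, and the powers of $U$ are bounded. So $X_1$ has limiting covariance $SS^\top/k$, which is the covariance of $H$. Thus $G+H$ has the law of $\sqrt2\,G$. □

*Proof of Theorem 3.* The opponent's traversal reaches a set exactly when the player's earlier draws lead there. So the indicators $n_t(I,a)$ are the sequence form $s_t$ of a pure profile, and $g_t=Ms_t$. It follows that $\hat z=W^{-1}\sum\alpha_ts_t$ and $W\,PM\hat z=\Theta$. In particular $\Theta=\Pi\Theta$. For tapered weights and $\kappa=T^{3/4}$, (8) gives $\Theta=O_1(T^{1/4})$. By (2), $\mathbb E\operatorname{expl}(\hat z)=O(T^{-3/4})$.

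Here $\xi_t=S(s_t-\tilde z_t)$ lies in the range of $S$, so (9) becomes

$$W\,PM\bar z=-\sum\alpha_t\xi_t+O_1(T^{1/4}).$$

The conditional covariance of $\xi_t$ converges to its value at $z^*$. By Proposition 1 that value is at least $S\Gamma S^\top$, which is nonzero unless $S=0$. The martingale central limit theorem and boundedness in $L^2$ give the positive limit. □

### A.4 PROOF OF PROPOSITION 2

The pilot makes $n=\lceil T^b\rceil$ iterations, with both traversals of an iteration at the same profile $z_t$, and returns the mean $z^0$ of its iterates. By Azuma's inequality, with probability at least $1-1/T$,

$$\Big\|\sum_{t\le n}(g_t-Mz_t)\Big\|\le C\sqrt{n\log T}.$$

We work on this event. For MCCFR, (1) and the bound $\|R^+_{n+1}\|\le C\sqrt n$ of regret matching give $\operatorname{expl}(z^0)\le C\sqrt{(\log T)/n}=o(\delta)$. If the equilibrium is unique, it is strictly complementary and $z^0$ converges to it.

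In general, let $B(z)=-\sum_j\log z_j$ and $\lambda=T^{-b/2}\log T$. Start from the uniform profile $z_1$ and set

$$z_{t+1}=\arg\min_{z\in\mathcal Z}\Big\{-\langle g_t,z\rangle+\lambda B(z)+\tfrac{\sqrt n}2\|z-z_t\|^2\Big\}.$$

The regret bound for composite mirror descent with a nonnegative regularizer (Duchi et al., 2010) states that, for all $z\in\mathcal Z$,

$$\sum_{t\le n}\big[\langle g_t,z-z_t\rangle+\lambda B(z_t)-\lambda B(z)\big]\le C\sqrt n+\lambda B(z_1).$$

By the convexity of $B$ and the skew-symmetry of $M$,

$$\langle z,Mz^0\rangle+\lambda B(z^0)-\lambda B(z)\le C\sqrt{(\log T)/n}=o(\lambda). \tag{11}$$

Taking $z=(1-\lambda)z'+\lambda z_1$ for an arbitrary profile $z'$ gives $\operatorname{expl}(z^0)=O(\lambda\log(1/\lambda))=o(\delta)$.

Let $z^\lambda$ be the unique saddle point of the game with this barrier. It satisfies $P(Mz^\lambda-\lambda\nabla B(z^\lambda))=0$. At $z=z^\lambda$ the left side of (11) is $\lambda$ times the Bregman divergence of $B$, which is at least $\frac12\|z^0-z^\lambda\|^2$. So $\|z^0-z^\lambda\|\to0$. The curve $z^\lambda$ is bounded and semialgebraic, so it has a limit $z^*$ as $\lambda\to0$.

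The rest is the standard argument for a central path. Let $k_1$ be the number of player 1's sequences and $k$ the number for both players. For every strategy $x$,

$$(x-x^\lambda)^\top Ay^\lambda=\lambda\Big(k_1-\sum_jx_j/x^\lambda_j\Big), \tag{12}$$

and likewise for player 2. Hence $z^*$ is an equilibrium. Add the two identities at a strictly complementary equilibrium $z^\circ$:

$$(x^{\circ\top}Ay^\lambda-v^*)+(v^*-x^{\lambda\top}Ay^\circ)+\lambda\sum_jz^\circ_j/z^\lambda_j=\lambda k .$$

All three terms are nonnegative. So $z^\lambda_j\ge z^\circ_j/k$, and (6), applied to $z^\circ$, gives $z^\lambda_j\le C\lambda$ outside the support of $z^\circ$. Thus $z^*$ and $z^\circ$ have the same support. If a pure strategy uses a sequence outside it, the right side of (12) is at most $\lambda k_1-1/C$. In the limit that strategy is not a best response. The same holds for player 2, so $z^*$ is strictly complementary. □
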